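# Directional Total Variation and Deconvolution of a Blur That Vanishes on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N\times N$ image is blurred by a filter whose transfer function vanishes to order $p\ge1$ on a circle and nowhere else, and is observed in white noise of variance $\sigma^2$. Its variation is at most $C$ along every segment of length $N$ parallel to one of $k$ equally spaced directions. For $\epsilon=\sigma/C$ in an explicit range, the minimax risk is proved to be
$$NC^2\left(\epsilon^{2/(2p+1)}+k^{-1}(k\epsilon)^{2/(4p-1)}\right)$$
up to powers of $\log N$, uniformly in $2\le k\le\infty$. A convex program attains it. When all directions are controlled, this is $N$ times the rate of one-dimensional hyperbolic deconvolution. The analogous statement for linear estimators is false: their risk is bounded above and below through Mizohata–Takeuchi constants of the circle, and a recent counterexample makes it larger by a power of $N$ along a sequence of sizes and noise levels. Over the same class, thresholding in a basis that nearly diagonalizes the noise covariance loses a power of $\epsilon$, provided the blur is invertible and $\epsilon$ is not too small.

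*Keywords:* hyperbolic deconvolution, minimax risk, directional total variation, Fourier restriction.

## 1. Introduction

An image $\theta$ of $N\times N$ pixels is to be estimated from
$$Y=U\theta+\nu, \tag{1.1}$$
where $U$ is a periodic convolution and $\nu$ is a Gaussian white noise of variance $\sigma^2$. Kalifa and Mallat [13] call the deconvolution *hyperbolic* when the transfer function has a zero of finite order $p$ at the highest frequency. Consider one-dimensional signals of length $N$ and total variation at most $C$, with $p\ge1$ and $\epsilon=\sigma/C$ between $N^{-p-1/2}$ and $N^{-1/2}$. They find non-linear and linear minimax risks of order
$$C^2\epsilon^{2/(2p+1)}\qquad\text{and}\qquad C^2(N\epsilon^2)^{1/(2p)}, \tag{1.2}$$
the first up to a logarithm. For images they treat separable kernels, and introduce the class $\Theta_{dv}$ in which every row and every column has variation at most $C$.

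Rows and columns are natural for a separable kernel. A defocused lens has no preferred direction, and its transfer function vanishes on circles. How does the risk then depend on the number of directions along which the variation is bounded? If it is bounded along every line, does the image behave like $N$ one-dimensional signals?

Section 2 specifies the model. Section 3 computes the minimax risk for every number $k$ of directions, up to logarithms, in the range of noise (3.9). The case $k=2$ gives the risk over $\Theta_{dv}$. The case $k=\infty$ gives $N$ times the first expression in (1.2). Section 4 shows that the second expression does not extend in this way. The obstruction is the power loss in the Mizohata–Takeuchi inequality found in [3], after the counterexamples of [2, 4]. That section also gives lower bounds for thresholding in orthonormal bases.

The estimator minimizes a variation norm under constraints on the residual coefficients. This principle, and its analysis by an interpolation inequality, go back to Nemirovski [14]; see also Candès and Guo [5]. Del Álamo and Munk [8] prove its near optimality for bounded variation signals and transfer functions of polynomial decay without zeros. We know of no published rate for a directional class and a curved zero set.

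The interpolation inequality needed here is Proposition 1. Its proof starts from the $L^4$ argument of Fefferman and Córdoba [9, 7] and the wave envelopes of Guth, Wang and Zhang [12, 11]. It is related to the Kakeya–Nikodym estimates of Bourgain and Sogge [1, 15], which bound an $L^4$ norm by $L^2$ masses on tubes. A variation bound gives only $L^1$ masses, and the main point is that these suffice.

We write $A\lesssim B$ if $A\le cB$, and $A\lessapprox B$ if $A\le c(\log N)^cB$. The two-sided relations are $\sim$ and $\approx$. Constants may depend on $p$, on the radius of the circle and on the constants in (2.3), but never on $N,k,C,\sigma$. The size $N$ is odd and sufficiently large. The powers of $\log N$ are not optimized.

## 2. Hyperbolic Deconvolution on a Circle

A real image is identified with its trigonometric interpolant on $\mathbb T=(\mathbb R/N\mathbb Z)^2$, whose frequencies lie in $\Lambda=\frac{2\pi}N\mathbb Z^2\cap(-\pi,\pi)^2$. The Euclidean norm $\|\theta\|$ is then the norm of $L^2(\mathbb T)$, and $\|\theta\|_r$ denotes that of $L^r(\mathbb T)$. We write $m(D)$ for the filter with transfer function $m$.

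Fix $0<\rho<\pi$ and $p\ge1$. Let $\Gamma$ be the circle $|\xi|=\rho$ and let $d(\xi)=\big||\xi|-\rho\big|$. Throughout, $U=\tilde u(D)$ has a real kernel and
$$|\tilde u(\xi)|\sim d(\xi)^p\qquad\text{for }\xi\in\Lambda. \tag{2.3}$$
For example, averaging over a disc of radius $1.4$ pixels satisfies (2.3) with $p=1$. Let $X$ and $z$ be the images of $Y$ and $\nu$ under the pseudo-inverse of $U$. Let $Q_\beta$ be the orthogonal projection on the frequencies with $d\le\beta$.

For $2\le k<\infty$ put $\mathcal E_k=\{(\cos\frac{\pi j}k,\sin\frac{\pi j}k):0\le j<k\}$, and let $\mathcal E_\infty$ consist of all unit vectors. A segment is *admissible* if it has length $N$ and its direction is in $\mathcal E_k$. Define
$$\|\theta\|_{(k)}=\sup_{e\in\mathcal E_k}\ \sup_{x\in\mathbb T}\int_0^N|\partial_e\theta(x+te)|\,dt,\qquad \Theta_k=\{\theta:\|\theta\|_{(k)}\le C\}. \tag{2.4}$$
Only the derivative along the segment is counted, so long edges are allowed. Since $\mathcal E_k$ contains two directions at an angle between $\pi/3$ and $\pi/2$,
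$$\|\nabla\theta\|_1\lesssim N\|\theta\|_{(k)},\qquad \|\theta-\bar\theta\|_\infty\lesssim\|\theta\|_{(k)}, \tag{2.5}$$
where $\bar\theta$ is the mean.

The norm $\|\theta\|_{dv}$ of [13] is the largest discrete variation of a row or column. It satisfies
$$\|\theta\|_{dv}\le\|\theta\|_{(2)}\lesssim(\log N)^2\|\theta\|_{dv}. \tag{2.6}$$
Indeed, the derivative of an integer row is obtained from its differences through the multiplier $i\xi/(1-e^{-i\xi})$, whose kernel has $L^1$ norm $O(\log N)$. Any other row is a combination of integer rows with coefficients of $\ell^1$ norm $O(\log N)$.

The minimax risk is $r_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathsf E\|\hat\theta-\theta\|^2$. The same infimum over linear estimators is $r_l(\Theta)$.

## 3. Non-Linear Minimax Estimation

### 3.1. *Tiles and Thresholds*

Let $\phi$ be smooth, even and non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $R_0$ be a sufficiently large power of $4$, depending only on $\rho$, and put $\Phi=\phi(R_0d)$. Given a power of four $R_1\in(R_0,N]$, let $R$ run over the powers of $4$ in $[R_0,R_1]$, and set
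$$\psi_R=\phi(Rd)-\phi(4Rd)\ \ \text{ for }R<R_1,\qquad \psi_{R_1}=\phi(R_1d).$$
Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_j\chi(t-j)=1$. With the angle read modulo $2\pi$, the *tiles* are
$$m_{R,j}(\xi)=\psi_R(\xi)\,\chi\Big(\frac{\sqrt R\,\arg\xi}{2\pi}-j\Big),\qquad 0\le j<\sqrt R.$$
They add up to $\Phi$. Each is supported in a rectangle of sides $O(R^{-1})\times O(R^{-1/2})$, with its short side along the radial unit vector $n_j$.

The remaining frequencies are covered by the indicator of $\{0\}$ and by
$$b_l=(1-\Phi)\big(\phi(2^{l-3}|\xi|)-\phi(2^{l-2}|\xi|)\big),\qquad l\ge0.$$
Let $\mathcal F$ consist of this indicator, the $O(\log N)$ filters $b_l$ that are non-zero on $\Lambda$, and the tiles with $R<R_1$.

For $m\in\mathcal F$, the variance of $m(D)z(x)$ is $s_m^2=\sigma^2N^{-2}\sum_\Lambda|m/\tilde u|^2$. Counting the frequencies in the support gives
$$s_{m_{R,j}}\lesssim\sigma R^{p-3/4},\qquad s_{b_l}\lesssim\sigma2^{-l},\qquad s_{1_{\{0\}}}\lesssim\sigma/N. \tag{3.7}$$
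The estimator uses the largest possible $R_1$ and the thresholds $T_m=A\,s_m\sqrt{\log N}$, where $A$ is a large constant depending on $p$:
$$\hat\theta\in\arg\min\big\{\|f\|_{(k)}\ :\ \|m(D)(X-f)\|_\infty\le T_m\ \text{ for all }m\in\mathcal F\big\}. \tag{3.8}$$
Ties are broken by least Euclidean norm. The problem is convex and does not involve $C$.

### 3.2. *The Minimax Risk*

Put
$$\varphi_k(\epsilon)=\epsilon^{2/(2p+1)}+k^{-1}(k\epsilon)^{2/(4p-1)},$$
where the second term is $0$ for $k=\infty$.

**THEOREM 1.** *Assume (2.3) with $p\ge1$, and let $2\le k\le\infty$. If $\epsilon=\sigma/C$ satisfies*
$$\max\big(N^{-p-1/2},\ k^{-1}N^{-p+1/4}\big)\le\epsilon\le1, \tag{3.9}$$
*then*
$$r_n(\Theta_k)\approx NC^2\varphi_k(\epsilon), \tag{3.10}$$
*and the maximum risk of the estimator (3.8) is $\lessapprox NC^2\varphi_k(\epsilon)$.*

The proof is in Appendix B. The first term of $\varphi_k$ comes from patches of oscillating texture. The second comes from thin oscillating tubes that point between two controlled directions. Condition (3.9) says that both kinds of structure fit in the image.

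The first term dominates exactly when
$$k\ge\epsilon^{-\frac{4(p-1)}{(2p+1)(4p-3)}}.$$
For a simple zero, rows and columns are thus as good as all directions. For $p>1$, the number of directions needed grows like a power of the signal to noise ratio.

For the class of Kalifa and Mallat we obtain
$$r_n(\Theta_{dv})\approx NC^2\epsilon^{2/(4p-1)}\qquad\text{if }N^{-p+1/4}\le\epsilon\le1.$$
This follows from (2.6). For the upper bound, multiply both $C$ and $\sigma$ by $c(\log N)^2$ and use that the minimax risk increases with $\sigma$.

The upper bound in Theorem 1 rests on a deterministic inequality, proved in Appendix A.

**PROPOSITION 1.** *Let $p\ge1$, $0\le\sigma\le C$ and $\epsilon=\sigma/C$. Suppose that $\|h\|_{(k)}\le C$ and that $\|m_{R,j}(D)h\|_\infty\le\sigma R^{p-3/4}$ for all $R<R_1$ and all $j$. Then $g=\Phi(D)h$ satisfies*
$$\|g\|^2\lesssim(\log N)^5\,t\,\|g\|_1,\qquad t=C\Big(\varphi_k(\epsilon)+\frac1{R_1}+\frac1{k\sqrt{R_1}}\Big). \tag{3.11}$$

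Taking $\sigma=0$ and $k=\infty$ gives, for $4R_0\le R\le N$,
$$\|h\|^2\lessapprox R^{-1}\|h\|_{(\infty)}\|h\|_1\qquad\text{whenever }h=Q_{1/R}h. \tag{3.12}$$
An image of $\Theta_\infty$ whose spectrum lies *entirely* within $1/R$ of the circle therefore has energy $\lessapprox NC^2/R$. The next section shows that other images of $\Theta_\infty$ can have much more energy in this annulus.

## 4. Linear and Diagonal Estimation

### 4.1. *Linear Risk and Mizohata–Takeuchi Constants*

Let $M(R)$ be the least constant such that
$$\int_\Gamma|\tilde f|^2\le M(R)\,\|f\|_{L^1(\mathbb R^2)}\,\sup_{\ell}\int_\ell|f| \tag{4.13}$$
for all real integrable Borel functions $f$ supported in a disc of radius $R$. Here $\tilde f$ is the Fourier transform and $\ell$ runs over all lines. Define $M^\perp(R)$ in the same way, with $\Gamma$ replaced by an arc of aperture $\pi/4$ and $\ell$ restricted to lines parallel to a normal of this arc. Clearly $M\le8M^\perp$.

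The Mizohata–Takeuchi inequality is usually written
$$\int_{|x|\le R}\Big|\int_\Gamma a(\xi)e^{ix\cdot\xi}\Big|^2w(x)\,dx\le M'(R)\,\sup_\ell\int_\ell w\ \int_\Gamma|a|^2,\qquad w\ge0.$$
We use three results about it.

- For every $\eta>0$, $M'(R)\le c_\eta R^\eta M(R)$ [4, Lemma 2.1].
- For $C^{2,\beta}$ hypersurfaces whose second fundamental form is non-zero somewhere, and so for the circle, $M'(R)$ exceeds a fixed positive power of $R$ for arbitrarily large $R$ [3].
- The inequality holds with the constant $c_\eta R^{1/3+\eta}$, even when $\ell$ is restricted to the normal directions of the support of $a$ [6, Theorem 1.2].

The first two give an exponent $\kappa>0$ such that
$$M(R)\ge R^\kappa\qquad\text{for arbitrarily large }R. \tag{4.14}$$
The third, with $w=|f|$ and the Cauchy–Schwarz inequality, gives $M^\perp(R)\le c_\eta R^{1/3+\eta}$.

**THEOREM 2.** *Assume (2.3) with $p\ge1$. For all $C,\sigma>0$ and $2R_0\le R\le N/R_0$,*
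$$\min\Big(NC^2\frac{M(R)}R,\ N^2\sigma^2R^{2p-1}\Big)\lessapprox r_l(\Theta_\infty)\lesssim NC^2\frac{M^\perp(R)}R+N^2\sigma^2R^{2p-1}. \tag{4.15}$$
*Moreover, there is $\theta\in\Theta_\infty$ with*
$$\|\theta\|^2\lesssim NC^2\qquad\text{and}\qquad\|Q_{1/R}\theta\|^2\gtrapprox NC^2M(R)/R. \tag{4.16}$$

The proof is in Appendix C and does not use the three quoted results.

If $M^\perp$ were bounded, (4.15) would give $N$ times the linear rate in (1.2). Instead, take $R$ as in (4.14), let $N$ be the first odd integer above $R_0R$, and set $N\epsilon^2=R^{\kappa-2p}$. Then $\epsilon$ lies in the range of (1.2), and
$$r_l(\Theta_\infty)\gtrapprox NC^2R^{\kappa-1}\gtrsim N^{\kappa/2}\cdot NC^2(N\epsilon^2)^{1/(2p)}. \tag{4.17}$$
In the other direction, if $N^{-2p+1/3}\le N\epsilon^2\le1$, the choice $R\sim(N\epsilon^2)^{-3/(6p-1)}$ gives
$$r_l(\Theta_\infty)\le c_\eta N^{1+\eta}C^2(N\epsilon^2)^{2/(6p-1)}.$$
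We do not determine the exact linear exponent, which depends on the growth of the Mizohata–Takeuchi constants.

### 4.2. *Diagonal Estimators*

Suppose now that $U$ is invertible. This holds for every $N$ if $(\rho/\pi)^2$ is irrational. Then $X=\theta+z$, and $z$ has covariance $K=\sigma^2(U^*U)^{-1}$.

Given a real orthonormal basis $\mathcal B=\{g_i\}$, let $r_{\mathcal B}(\Theta)$ be the minimax risk among the estimators $\sum_i\delta_i(\langle X,g_i\rangle)g_i$, with arbitrary measurable functions $\delta_i$. Put $\sigma_i^2=\langle Kg_i,g_i\rangle$, and let $K_d$ be the diagonal operator with these entries. Following [13], the basis nearly diagonalizes $K$ when the operator norm $\lambda_{\mathcal B}$ of $K_d^{1/2}K^{-1}K_d^{1/2}$ is bounded. For separable blurs, mirror wavelets have this property.

**THEOREM 3.** *Assume (2.3) with $p\ge1$ and $U$ invertible.*

*(a) If $\lambda_{\mathcal B}\le\lambda$ and $N^{-(4p+3)/6}\le\epsilon\le1$, then, with constants depending also on $\lambda$,*
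$$r_{\mathcal B}(\Theta_\infty)\gtrapprox NC^2\epsilon^{4/(4p+3)},\qquad\text{whereas}\qquad r_n(\Theta_\infty)\approx NC^2\epsilon^{4/(4p+2)}.$$

*(b) Let $\kappa$ satisfy (4.14). For arbitrarily large $N$, with $\epsilon=N^{1/2-p}$, every orthonormal basis satisfies*
$$r_{\mathcal B}(\Theta_\infty)\gtrapprox N^{\kappa-2/(2p+1)}\,r_n(\Theta_\infty).$$

The proof is in Appendix D. Part (a) rules out a circular analogue of mirror wavelets that would be minimax over $\Theta_\infty$ at all noise levels. When $2p+1>2/\kappa$, part (b) rules out every orthonormal basis.

## A. Proof of Proposition 1

Fix $R$ and write $F_j=m_{R,j}(D)h$ and $F^R=\sum_jF_j$, so that $g=\sum_RF^R$.

*Step 1: the square function.* Suppose that $\xi,\xi'$ are within $O(1/R)$ of $\Gamma$ and make an angle $\beta\le2\pi/3$. Then
$$|\xi+\xi'|^2=2\rho^2(1+\cos\beta)+O(1/R).$$
The sum $\xi+\xi'$ thus determines both $\beta$ and the bisector up to $O(R^{-1/2})$. Within each quarter of the circle, the spectra of the products $F_iF_j$ therefore have bounded overlap. Parseval's identity gives the Fefferman–Córdoba inequality
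$$\|F^R\|_4^4\lesssim\sum_{i,j}\|F_iF_j\|^2=\Big\|\sum_j|F_j|^2\Big\|^2. \tag{A.18}$$

*Step 2: envelopes.* Put $\alpha_0=R_0^{-1/2}$. For each dyadic $\alpha\in[R^{-1/2},\alpha_0]$, divide the indices $j$ into $1/\alpha$ groups $\tau$ of $\alpha\sqrt R$ consecutive indices. Let $n_\tau$ be one of the vectors $n_j$ with $j\in\tau$. Let $V=V_{R,\tau}$ be the centered rectangle of length $R$ along $n_\tau$ and of width $\alpha R$. Let $A_V$ be a linear map from the centered unit square onto $V$, and put
$$w_V(x)=|V|^{-1}(1+|A_V^{-1}x|^2)^{-5},\qquad S_\tau=\sum_{j\in\tau}|F_j|^2.$$
Convolutions are taken over $\mathbb R^2$. We claim that
$$\|F^R\|_4^4\lesssim\sum_\alpha I(R,\alpha),\qquad I(R,\alpha)=\sum_\tau\|S_\tau*w_V\|^2. \tag{A.19}$$

For some constant $c$, the spectrum of $|F_j|^2$ lies in $\{|\zeta|\le cR^{-1/2},\ |\zeta\cdot n_j|\le c/R\}$. Cover the disc $|\zeta|\le cR^{-1/2}$ by the sets
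$$Z_\alpha=\Big\{\frac c{2\alpha R}<|\zeta|\le\frac c{\alpha R}\Big\}\ \ (\alpha<\alpha_0),\qquad Z_{\alpha_0}=\Big\{|\zeta|\le\frac c{\alpha_0R}\Big\}.$$
If $\alpha<\alpha_0$ and $\zeta\in Z_\alpha$ is in the spectrum of $|F_j|^2$, then $|\zeta\cdot n_j|\le2\alpha|\zeta|$. Hence $\zeta$ is in the spectrum of only $O(1)$ of the functions $S_\tau$. The same holds for $\alpha=\alpha_0$, where there are $O(1)$ groups.

For each such $\tau$ we have $|\zeta\cdot n_\tau|\lesssim1/R$ and $|\zeta|\lesssim1/(\alpha R)$. There is a kernel bounded by $O(w_V)$ whose Fourier transform equals $1$ on this region. Since $S_\tau\ge0$, (A.18) and Parseval's identity give (A.19).

*Step 3: the bound from the thresholds.* Let $R<R_1$. The hypothesis gives $\|S_\tau\|_\infty\le t_1^2$ with $t_1=\sigma\alpha^{1/2}R^{p-1/2}$. Also $\sum_\tau\|S_\tau\|_1\le\|g\|^2$, because $\sum_jm_{R,j}^2\le\Phi^2$. Thus
$$I(R,\alpha)\lesssim t_1^2\,\|g\|^2. \tag{A.20}$$

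*Step 4: the bound from the variation.* Let $R>R_0$, so that $\Phi=1$ on the tiles. The tiles of a group $\tau$ lie in a disc of center $\rho n_\tau$ and radius $O(\alpha)$. Let $q_\tau$ be a rescaled fixed bump, equal to $1$ on this disc and supported in its double. Put $g_\tau=q_\tau(D)g$. Then $F_j=m_{R,j}(D)g_\tau$ for $j\in\tau$.

The supports of the $q_\tau$ have bounded overlap, and their kernels are bounded in $L^1$. Interpolation between $r=2$ and $r=\infty$ gives
$$\sum_\tau\|g_\tau\|_r^r\lesssim\|g\|_r^r\qquad\text{for }r=2,4. \tag{A.21}$$

The tiles satisfy $|\partial_{n_j}^a\partial_{n_j^\perp}^bm_{R,j}|\lesssim R^{a+b/2}$. Since $|n_j-n_\tau|\lesssim\alpha$ and $\alpha R\ge\sqrt R$, it follows that
$$|\partial_{n_\tau}^a\partial_{n_\tau^\perp}^bm_{R,j}|\lesssim R^a(\alpha R)^b\qquad\text{for }j\in\tau. \tag{A.22}$$
This implies the pointwise inequality
$$S_\tau*w_V\lesssim|g_\tau|^2*w_V. \tag{A.23}$$
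To see it, translate the point to $0$ and change variables so that $V$ is the unit square. The transformed tiles $m_j$ have bounded overlap, so (A.22) gives $\sum_j|\partial^\beta m_j|^2\lesssim1$ for $|\beta|\le5$. By Leibniz's rule, the map $(f_j)\mapsto\sum m_jf_j$ is bounded from $\ell^2(H^5)$ to the Sobolev space $H^5$. Its adjoint is bounded from $H^{-5}$ to $\ell^2(H^{-5})$. Applied to the Fourier transform of $g_\tau$, this is (A.23).

Choose $e\in\mathcal E_k$ at an angle at most $\pi/(2k)$ from $\pm n_\tau$. As $R_0$ is large, $|e\cdot\xi|\gtrsim1$ on the support of $q_\tau$. The multiplier $q_\tau\Phi/(ie\cdot\xi)$ is therefore a bump at scale $\alpha$, and $g_\tau$ is the convolution of $\partial_eh$ with a kernel bounded in $L^1$. So $|g_\tau|$ has integral $\lesssim C$ on every segment of length $N$ parallel to $e$.

The rectangle $V$ has diameter at most $2N$, and its projection on $e^\perp$ has length $\lesssim R(\alpha+1/k)$. The integral of $|g_\tau|$ over any translate of $V$ is thus $\lesssim CR(\alpha+1/k)$. Summing over a tiling of the plane by such translates,
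$$|g_\tau|*w_V\lesssim t_2,\qquad t_2=\frac CR\Big(1+\frac1{k\alpha}\Big).$$

Put $y_r=|g_\tau|^r*w_V$. Hölder's inequality gives $y_2^3\le y_1^2y_4$, hence $y_2^2\lesssim t_2\,y_2^{1/2}y_4^{1/2}$. Integrate over $\mathbb T$ and sum over $\tau$. By (A.23), the Cauchy–Schwarz inequality and (A.21),
$$I(R,\alpha)\lesssim t_2\,\|g\|\,\|g\|_4^2. \tag{A.24}$$

*Step 5: conclusion.* For $R=R_0$ we have $t_1\lesssim\sigma\le t$. For $R=R_1$ we have $t_2\le t$, because $\alpha\ge R^{-1/2}$. At the other scales both bounds are available, and we use $\min(x,y)\le x^sy^{1-s}$. With $s=2/(2p+1)$,
$$\min(t_1,C/R)\le C\epsilon^{2/(2p+1)}.$$
With $s=2/(4p-1)$,
$$\min\Big(t_1,\frac C{k\alpha R}\Big)\le Ck^{-1}(k\epsilon)^{s}\,(\alpha^2R)^{-s(p-1)}\le Ck^{-1}(k\epsilon)^{s}.$$
So $\min(t_1,t_2)\le t$.

For every pair $(R,\alpha)$, one of (A.20) and (A.24) therefore holds with $t$ in place of $t_1$ or $t_2$. There are $O(\log N)$ values of $R$ and of $\alpha$. The triangle inequality in $L^4$ and (A.19) yield
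$$\|g\|_4^4\lesssim(\log N)^5\big(t^2\|g\|^2+t\,\|g\|\,\|g\|_4^2\big).$$
Hence $\|g\|_4^2\lesssim(\log N)^5t\|g\|$. Inserting this in Hölder's inequality $\|g\|^3\le\|g\|_1\|g\|_4^2$ proves (3.11). ∎

## B. Proof of Theorem 1

*Upper bound.* Let $\theta\in\Theta_k$ and $h=\hat\theta-\theta$. By Bernstein's inequality, the supremum of a polynomial with spectrum in $\Lambda$ is at most twice its maximum on $\frac18\mathbb Z^2$. Given $B$, a Gaussian union bound shows that for $A$ large the event
$$\mathcal G=\{\|m(D)z\|_\infty\le T_m\text{ for all }m\in\mathcal F\}$$
has probability at least $1-N^{-B}$.

On $\mathcal G$ the image $\theta$ is feasible in (3.8). Hence $\|h\|_{(k)}\le2C$ and $\|m(D)h\|_\infty\le2T_m$ for $m\in\mathcal F$. By (3.7), Proposition 1 applies with $C$ and $\sigma$ both multiplied by $O(\sqrt{\log N})$. Since $R_1\sim N$, condition (3.9) gives $t\lessapprox C\varphi_k(\epsilon)$. As $\Phi$ vanishes near $0$, (2.5) gives $\|\Phi(D)h\|_1\lesssim\|\nabla h\|_1\lesssim NC$. Therefore
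$$\|\Phi(D)h\|^2\lessapprox NC^2\varphi_k(\epsilon).$$

For the other frequencies, $\|b_l(D)h\|_1\lesssim2^l\|\nabla h\|_1$, so
$$\|b_l(D)h\|^2\le\|b_l(D)h\|_1\,\|b_l(D)h\|_\infty\lessapprox NC\sigma.$$
The mean contributes $N^2|\bar h|^2\lessapprox\sigma^2$. Both $NC\sigma$ and $\sigma^2$ are at most $NC^2\varphi_k(\epsilon)$, which gives the required bound on $\mathcal G$.

For every value of the noise, $\theta+z'$ is feasible, where $z'$ is the part of $z$ with $d\ge1/R_1$. We have $\|z'\|_{(k)}\lesssim N^{p+1}\|\nu\|$. Together with (2.5) and the constraint on the mean, this gives $\|h\|\lesssim N^{p+2}(C+\|\nu\|)$. For $B$ large, the Cauchy–Schwarz inequality shows that the complement of $\mathcal G$ contributes at most $C^2\le NC^2\varphi_k(\epsilon)$ to the risk.

*Lower bound.* All the lower bounds of this paper place a pattern at random positions, using the following lemma.

**LEMMA 1.** *Let $v_1,\dots,v_n\ge0$ be functions on $\mathbb T$ with $v_i(y)\lesssim v_i(x)$ for $|x-y|\le1$. Suppose that each has integral $\lesssim L$ on every admissible segment, and that $\sum_i\|v_i\|_1\lesssim NL$. Let $x_i$ be independent and uniform on $\mathbb T$. For each fixed $B$, with probability at least $1-N^{-B}$, the function $\sum_iv_i(\cdot-x_i)$ has integral $\lesssim L\log N$ on every admissible segment.*

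*Proof.* On a fixed segment, the integral $S$ is a sum of independent variables in $[0,O(L)]$ with total mean $O(L)$. Hence $\mathsf Ee^{S/L}\lesssim1$. Every admissible segment is pointwise within distance $1$ of one of $O(N^3)$ fixed admissible segments. Markov's inequality and a union bound conclude. ∎

Take a power of four $R\in[R_0,N/R_0]$, a group $\tau$ and its rectangle $V$, in one of two ways.

1. Take $\alpha=\alpha_0$, and put $L=R$.
2. For $k<\infty$ and $k\sqrt R\lesssim N$, take $\alpha=R^{-1/2}$. Rotate the tile so that $n_\tau$ bisects two consecutive directions of $\mathcal E_k$, and put $L=k\sqrt R$.

In both cases the chords of $V$ with direction in $\mathcal E_k$ have length $\lesssim L$, and $|V|\le NL\lesssim N^2$.

Let $m(\xi)=\sum_{j\in\tau}\big(m_{R,j}(\xi)+m_{R,j}(-\xi)\big)$, and let $G$ be its kernel on $\mathbb T$. Since $R\le N/R_0$, counting frequencies gives $\|G\|^2=N^{-2}\sum_\Lambda m^2\sim\alpha/R$.

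By (A.22) and Plancherel's identity, the kernel $G_0$ of $m$ on $\mathbb R^2$ satisfies
$$\int|\nabla G_0|^2(1+|A_V^{-1}x|^2)^5\,dx\lesssim\alpha/R.$$
Let $v$ be the periodization of $(1+|A_V^{-1}x|)^{-5}$. Since $G$ is the periodization of $G_0$,
$$\|\nabla G\|_{L^2(x+V)}\lesssim(\alpha/R)^{1/2}\,v(x). \tag{B.25}$$
The function $v$ is dominated by a summable combination of indicators of translates of $V$ in $\mathbb T$. So $\|v\|_1\lesssim|V|$, and $v$ has integral $\lesssim L$ on admissible segments.

Draw $n=\lceil NL/|V|\rceil$ independent uniform points $x_i$ and put $\Omega=\bigcup_i(x_i+V)$. Then $|\Omega|\le2NL$ and
$$\mathsf E|\Omega|=N^2\big(1-(1-|V|/N^2)^n\big)\gtrsim NL.$$
By Lemma 1 we can fix the points so that $|\Omega|\sim NL$ and so that $H=\sum_iv(\cdot-x_i)$ has integral $\lesssim L\log N$ on admissible segments.

Let $W$ be a standard white noise on $\mathbb T$. Consider the Gaussian prior
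$$\theta=s\,m(D)(1_\Omega W),\qquad s=(\log N)^{-2}\min\Big(\sigma R^p,\ \frac CL\sqrt{\frac R\alpha}\Big).$$
By (B.25), the components of $\nabla\theta(x)$ have standard deviation $\lesssim s(\alpha/R)^{1/2}H(x)$. Apply a union bound on a grid of mesh $N^{-9}$, and pass to all points using $H\gtrsim N^{-5}$ and $\|\nabla^2\theta\|_\infty\lesssim\|\theta\|$. Since $\|\theta\|\le sN^2$ outside an event of exponentially small probability, we obtain with probability at least $1-N^{-B}$
$$|\nabla\theta|\lesssim s(\alpha/R)^{1/2}\sqrt{\log N}\,H\qquad\text{everywhere.}$$
On this event $\|\theta\|_{(k)}\lesssim C/\sqrt{\log N}$, so $\theta\in\Theta_k$.

The covariance of the prior is $\Sigma=s^2m(D)1_\Omega m(D)$. The operator norm of $U\Sigma U^*$ is $O(s^2R^{-2p})$, hence at most $\sigma^2$. The posterior covariance then satisfies
$$\Sigma^{1/2}\big(I+\sigma^{-2}\Sigma^{1/2}U^*U\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\ge\Sigma/2.$$
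So the Bayes risk is at least
$$\tfrac12\operatorname{tr}\Sigma=\tfrac12s^2|\Omega|\,\|G\|^2\gtrapprox NL\min\big(\sigma^2\alpha R^{2p-1},\ C^2/L^2\big). \tag{B.26}$$

In case 1 choose $R\sim\epsilon^{-2/(2p+1)}$, which (3.9) allows. The right side of (B.26) is then $\sim NC^2\epsilon^{2/(2p+1)}$.

Case 2 is needed only when the second term of $\varphi_k$ exceeds the first. This forces $k\epsilon\le1$. By (3.9) we may choose $R\sim(k\epsilon)^{-4/(4p-1)}$, and then $k\sqrt R\lesssim\epsilon^{-2/(2p+1)}\le N$. The right side of (B.26) is $\sim NC^2k^{-1}(k\epsilon)^{2/(4p-1)}$.

It remains to remove the draws outside $\Theta_k$. All draws have spatial mean zero, so by (2.5) those in $\Theta_k$ lie in a ball of radius $O(NC)$. Projecting an estimator on this ball does not increase its loss at these draws. After the projection, the other draws contribute at most $C^2/N$ to the Bayes risk if $B$ is large. This is negligible, because the bounds just obtained are $\gtrapprox C^2$. ∎

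## C. Proof of Theorem 2

*Upper bound.* Use the estimator $(1-\phi(Rd))(D)X$. Its variance is
$$\lesssim\sigma^2\sum_{d(\xi)\ge1/R}d(\xi)^{-2p}\lesssim N^2\sigma^2R^{2p-1}.$$

To bound the bias, split $\Phi$ into $O(1)$ fixed smooth pieces $q$ of angular aperture at most $\pi/8$. For each piece, let $\gamma$ be the arc of aperture $\pi/4$ centered on it, and put $g=q(D)\theta$. Every normal $e$ to $\gamma$ satisfies $|e\cdot\xi|\gtrsim1$ on the support of $q$. As in Step 4 of Appendix A, $|g|$ has integral $\lesssim C$ on segments of length $N$ parallel to these normals. In particular $\|g\|_1\lesssim NC$.

We must bound $\|m(D)g\|^2$, where $m$ is $\phi(Rd)$ times a smooth angular cut-off, supported in the directions of $\gamma$ and equal to $1$ on the support of $q$. Tile the plane periodically by squares $J$ with centers $x_J$ and a common side between $R/4$ and $R/2$. Put $y_J=(x-x_J)/R$. By the Cauchy–Schwarz inequality,
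$$|m(D)g|^2\lesssim\sum_J(1+|y_J|^2)^2\,|m(D)(1_Jg)|^2.$$
Integrate over one period and unfold the sum. Since $|\partial^\beta m|\lesssim R^{|\beta|}$, Plancherel's identity gives
$$\|m(D)g\|^2\lesssim\sum_{J\subset\mathbb T}\ \sum_{|\beta|\le2}\int_{\operatorname{supp}m}|\tilde f_{J,\beta}|^2,\qquad f_{J,\beta}=y_J^\beta1_Jg.$$
Use polar coordinates. On each circle, apply the definition of $M^\perp(R)$ to dilates of the real and imaginary parts of $f_{J,\beta}$. Each integral is $\lesssim R^{-1}M^\perp(R)\,C\int_J|g|$. Summing over $J$ proves the upper bound.

*Lower bound.* Choose $f$ supported in the disc $|x|\le R$ with
$$\sup_\ell\int_\ell|f|=1,\qquad\int_\Gamma|\tilde f|^2\ge\tfrac12M(R)\mu,\qquad\text{where }\mu=\int|f|\le2R.$$
Let $P(t)$ be the mean of $|\tilde f|^2$ on the circle of radius $t$. Covering a disc by $O(1)$ discs of half its radius shows that $M(2R)\lesssim M(R)$. Applying (4.13) to dilates of $x_1f$ and $x_2f$, we see that $\sqrt P$ is Lipschitz on $[\rho/2,2\rho]$ with constant $\lesssim R\sqrt{M(R)\mu}$. So there is $c_0\in(0,1]$, depending only on $\rho$, such that
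$$P(t)\gtrsim M(R)\mu\qquad\text{for }|t-\rho|\le c_0/R. \tag{C.27}$$

Let $n=\lceil N/\mu\rceil$ and $s=C(\log N)^{-2}$. Let $f_1,\dots,f_n$ be the periodizations of independent uniformly rotated copies of $f$. With independent uniform translations $x_i$, define
$$\theta_0=s\sum_{i=1}^n\Phi(D)f_i(\cdot-x_i).$$
Then $|\nabla\theta_0|\lesssim s\sum_iv_i(\cdot-x_i)$, where $v_i=|f_i|*(1+|x|)^{-5}$. Lemma 1 with $L=1$, applied conditionally on the rotations, shows that $\theta_0\in\Theta_\infty$ with probability at least $1-N^{-B}$. Put $\theta=\theta_0$ when $\theta_0\in\Theta_\infty$, and $\theta=0$ otherwise. This prior is stationary and is supported in $\Theta_\infty$.

If $d(\xi)\le c_0/R$, the coefficient of $\theta_0$ on the unit vector $N^{-1}e^{i\xi\cdot x}$ has second moment
$$s^2nN^{-2}P(|\xi|)\gtrsim s^2M(R)/N.$$
Since $\|\theta_0\|\lesssim NC$ always and $M(R)\gtrsim1$, the same lower bound holds for $\theta$ when $B$ is large.

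There are $\gtrsim N^2/R$ such frequencies, and at each of them $\sigma^2/|\tilde u|^2\gtrsim\sigma^2R^{2p}$. For a stationary prior, the best linear estimator is the Wiener filter. Its risk at each frequency is at least half the minimum of the signal and noise variances. This proves the lower bound in (4.15).

The same count gives $\mathsf E\|Q_{1/R}\theta\|^2\gtrapprox NC^2M(R)/R$, so some draw satisfies the second part of (4.16). Its spectrum avoids a fixed neighborhood of $0$. Hence (2.5) gives $\|\theta\|_1\lesssim NC$ and $\|\theta\|_\infty\lesssim C$, and so $\|\theta\|^2\lesssim NC^2$. ∎

## D. Proof of Theorem 3

Write $\theta_i=\langle\theta,g_i\rangle$. For $\theta\in\Theta_\infty$, consider the prior $t\theta$, where $t$ has density $\cos^2(\pi t/2)$ on $[-1,1]$. The van Trees inequality [10] bounds the risk in coordinate $i$ from below by $(\sigma_i^{-2}+\pi^2\theta_i^{-2})^{-1}$. Therefore
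$$r_{\mathcal B}(\Theta_\infty)\gtrsim\mathcal R(\theta),\qquad\mathcal R(\theta)=\sum_i\min(\theta_i^2,\sigma_i^2). \tag{D.28}$$
Also $K\gtrsim\sigma^2\beta^{-2p}Q_\beta$, which gives
$$\|Q_\beta g_i\|^2\lesssim\beta^{2p}\sigma_i^2/\sigma^2. \tag{D.29}$$

*Part (a).* Let $R$ be a large constant multiple of $\epsilon^{-4/(4p+3)}$. Then $\sigma R^p\sim CR^{-3/4}$ and $R^{3/2}\lesssim N$. Put $\mathcal I=\{i:\sigma_i\ge\sigma R^p\}$.

We first count $\mathcal I$. The hypothesis means that $K_d\le\lambda K$. Comparing ordered eigenvalues gives $\#\{i:\sigma_i\ge\sigma r^p\}\lesssim N^2/r$ for $1\le r\le N$. A dyadic summation yields $\sum_{i\notin\mathcal I}\sigma_i^2\lesssim\sigma^2N^2R^{2p-1}$. By (D.29),
$$\sum_{i\notin\mathcal I}\|Q_{\eta/R}g_i\|^2\lesssim\eta^{2p}N^2/R.$$
The sum over all $i$ is the rank of $Q_{\eta/R}$, which is $\sim\eta N^2/R$. Taking for $\eta$ a small constant, we get $\#\mathcal I\gtrsim N^2/R$.

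Next we show that each $g_i$ with $i\in\mathcal I$ is spread out in space. The diagonal entries of $K_d^{1/2}K^{-1}K_d^{1/2}$ are at most $\lambda$, so $\|Ug_i\|^2\le\lambda R^{-2p}$. For a constant $c$ depending on $\lambda$, the function $F=Q_{c/R}g_i$ therefore satisfies $\|g_i-F\|\le1/4$. By the choice of $R$, we have $\Phi=1$ on its spectrum.

Split $F$ into pieces $F_j$ with spectra in disjoint sectors of aperture $\sim R^{-1/2}$. Counting frequencies gives $\|F_j\|_\infty^2\lesssim R^{-3/2}\|F_j\|^2$. The argument for (A.18) then gives $\|F\|_4^4\lesssim R^{-3/2}$.

Put $G=\Phi(D)g_i$ and $S=\{|G|>aR^{-3/4}\}$. We have $\|G-F\|\le1/4$ and $15/16\le\|G\|^2\le1$. Moreover $|S|\le a^{-2}R^{3/2}$, so $\int_S|F|^2\lesssim1/a$. For a large constant $a$ it follows that
$$\int_{\mathbb T\setminus S}G^2\ge\tfrac12. \tag{D.30}$$

Let $\theta$ be the sum of $N$ copies of the kernel of $\Phi$, with independent uniform positions $x_l$, independent random signs, and amplitude $s=C(\log N)^{-2}$. By Lemma 1 with $L=1$, it lies in $\Theta_\infty$ with probability at least $1-N^{-B}$. Its coefficient on $g_i$ is $\theta_i=s\sum_l\pm G(x_l)$.

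Put $\varsigma=asR^{-3/4}$, which is at most $\sigma_i$ for large $N$. By (D.30),
$$q=N^{-2}\int_{\mathbb T}\big(1-\cos(sG/\varsigma)\big)\sim\frac{s^2}{N^2\varsigma^2},\qquad\text{and so}\qquad Nq\sim\frac{R^{3/2}}N\lesssim1.$$
It follows that
$$\mathsf E\min(\theta_i^2,\sigma_i^2)\ge\tfrac12\varsigma^2\,\mathsf E\big(1-\cos(\theta_i/\varsigma)\big)=\tfrac12\varsigma^2\big(1-(1-q)^N\big)\gtrsim s^2/N.$$
Summing over $\mathcal I$ gives $\mathsf E\mathcal R(\theta)\gtrapprox NC^2/R$. Since $\|\theta\|\lesssim NC$ always, the draws outside $\Theta_\infty$ are negligible. With (D.28) and Theorem 1, this proves (a).

*Part (b).* Take $R$ as in (4.14), let $N$ be the first odd integer above $R_0R$, and let $\theta$ be the image in (4.16). With $\epsilon=N^{1/2-p}$ we have $\|\theta\|\lesssim\sigma R^p$.

Split the expansion of $\theta$ according to whether $\sigma_i\le|\theta_i|$. By the Cauchy–Schwarz inequality and (D.29),
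$$\|Q_{1/R}\theta\|\le\|\theta\|\Big(\sum_{\sigma_i\le|\theta_i|}\|Q_{1/R}g_i\|^2\Big)^{1/2}+\Big(\sum_{\sigma_i>|\theta_i|}\theta_i^2\Big)^{1/2}\lesssim\mathcal R(\theta)^{1/2}.$$
Hence $r_{\mathcal B}(\Theta_\infty)\gtrapprox C^2N^\kappa$ by (4.16) and (D.28). For this $\epsilon$, Theorem 1 gives $r_n(\Theta_\infty)\approx C^2N^{2/(2p+1)}$, which proves (b). ∎

## References

[1] J. Bourgain. Geodesic restrictions and $L^p$-estimates for eigenfunctions of Riemannian surfaces. In *Linear and Complex Analysis*, Amer. Math. Soc. Transl. Ser. 2, vol. 226, 2009.

[2] H. Cairo. A counterexample to the Mizohata–Takeuchi conjecture. arXiv:2502.06137, 2025.

[3] H. Cairo, I. Gottlieb Fenves, V. Kovač, I. Oliveira, D. Zakharov and R. Zhang. Power loss for the local Mizohata–Takeuchi estimate on smooth hypersurfaces. arXiv:2611.22465, 2026.

[4] H. Cairo and R. Zhang. Power loss for the Mizohata–Takeuchi conjecture on $C^k$ convex hypersurfaces. arXiv:2512.08064, 2025.

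[5] E. J. Candès and F. Guo. New multiscale transforms, minimum total variation synthesis: applications to edge-preserving image reconstruction. *Signal Processing*, 82, 2002.

[6] A. Carbery, M. Iliopoulou and H. Wang. Some sharp inequalities of Mizohata–Takeuchi-type. arXiv:2302.11877, 2023.

[7] A. Córdoba. Geometric Fourier analysis. *Ann. Inst. Fourier*, 32, 1982.

[8] M. del Álamo and A. Munk. Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515, 2019.

[9] C. Fefferman. A note on spherical summation multipliers. *Israel J. Math.*, 15, 1973.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[11] L. Guth and D. Maldague. Amplitude dependent wave envelope estimates for the cone in $\mathbb R^3$. arXiv:2206.01093, 2022.

[12] L. Guth, H. Wang and R. Zhang. A sharp square function estimate for the cone in $\mathbb R^3$. *Ann. of Math.*, 192, 2020.

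[13] J. Kalifa and S. Mallat. Thresholding estimators for linear inverse problems and deconvolutions. *Ann. Statist.*, 31, 2003.

[14] A. S. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 23, 1985.

[15] C. D. Sogge. Kakeya–Nikodym averages and $L^p$-norms of eigenfunctions. *Tohoku Math. J.*, 63, 2011.
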